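\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\de}{\delta}
\newcommand{\e}{\epsilon}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}[section]
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf A SHORT PROOF OF KOTSIOS' MODEL MATCHING THEOREM FOR NON-LINEAR
DISCRETE INPUT-OUTPUT SYSTEMS WITH CROSS-PRODUCTS.}
\vskip 10pt
{\small
\noindent{\bf Abstract:} Kotsios found three families of linear feedback laws
which make a polynomial input-output system follow a linear model, under
divisibility conditions on the formal linear factors of the system. We prove his
theorem by evaluating the plant along one trajectory of the model. Neither an
expansion of the plant nor a factorization of the closed loop is required. The
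outputs coincide if the loop is well posed, the loop and the model have the same
initial data, and these data obey the recurrence of the common factor. An example
shows that the requirements on the initial data must be understood in this sense.
\vskip 5pt
\noindent{\bf Keywords:} Model Matching, Nonlinear, Discrete, Cross-products,
Linear Feedback, Invariant Subspace.\par}

\section{Introduction}
Polynomial difference equations are a standard description of nonlinear systems in
discrete time, and a basic design question is whether feedback can make such a
system behave like a prescribed model. Kotta \cite{kotta} treated one form of this
question locally, through the implicit function theorem, and Belikov, Hal\'as,
Kotta and Moog \cite{belikov} treated it through transfer functions. We are
concerned with a global form, in which the feedback and the model are linear and
the model has no input. The plant is
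\begin{equation}\label{plant}
a_0y(t)+G\bigl(y(t-1),y(t-2),\ldots;\,u(t),u(t-1),\ldots\bigr)=0,
\qquad a_0\ne0,
\end{equation}
where $G$ is a real polynomial without constant term. It may contain
cross-products, that is, products of inputs with outputs. We seek a linear law
$u=Sy$ under which $y$ equals the output $y^*$ of a linear system $A_dy^*=0$.

Kotsios and Kalouptsidis \cite{kk} studied plants with linear input and no
cross-products; see also \cite{factn}. Kotsios considered the general plant in
\cite{source}, using a division procedure related to that of \cite{open}. The
procedure extracts from the plant linear polynomials with free parameters, its
formal linear factors. The main result, \cite[Theorem 5.2]{source}, turns suitable
common divisors $\Phi$ of these factors into feedback laws.

The only proof we know is the original one. It first unrolls the procedure into a
nested expansion of the plant with four summation indices
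\cite[Theorem 4.2]{source}. It then substitutes the feedback and rearranges the
expansion, in order to present the closed loop as a cascade $\hat F\ast\Phi$.
Finally it applies a theorem on such cascades from \cite{difeq}.

Our proof omits all three stages. If $\Phi z=0$, then also $\Phi(Sz)=0$. Hence the
nonlinear pieces which the procedure removes from the plant vanish on the pair
$[z,Sz]$, and it does not matter how they fit together. At most a linear identity
remains to be checked. This also closes a gap, since the closed loop need not be of
the form $\hat F\ast\Phi$ (Example \ref{sharp}).

The algorithms, the three cases, the Diophantine equation and the aim of showing
that solutions of $\Phi y=0$ solve the closed loop are all due to Kotsios
\cite{source,difeq}. Keeping a linear space of motions invariant by feedback is the
idea of controlled invariance \cite{basile,wonham}; for polynomial systems see
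\cite{schilli}. Working with the kernel of a polynomial in the shift is standard in
the behavioural approach \cite{willems}. No result of these works is assumed below.

We prove both parts of the theorem, for all three families and every value of the
free polynomial in them. The model trajectory always solves the closed-loop
equation, and so it is the output whenever that equation determines an output. Two
phrases of the original statement have to be made precise. ``Identical initial
conditions'' must refer to the closed loop, as in the original proof. Also, if
$A_d$ has order $m$ and shares with $\Phi$ only a factor of order $r$, the initial
data must satisfy the recurrence of that factor at $m-r$ consecutive instants. The
single equation displayed in \cite{source} suffices when $m-r\le1$. Example
\ref{sharp} shows that the statement is false under the weaker reading of either
phrase.

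Sections 2 and 3 fix the notation, Section 4 recalls the procedure, and Section 5
contains the theorem and its proof.

\section{The $\de$-polynomials and their Kernels}
Signals are real sequences indexed by all the integers. A {\it $\de$-polynomial}
$P$ is a polynomial in commuting symbols $\de_0,\de_1,\ldots$, and $Py(t)$ is its
value at $\de_i=y(t-i)$. Its {\it order} is the largest delay in it. The
{\it dot-product} is the ordinary product, and the {\it star-product} is
composition: $(P\ast P')y=P(P'y)$.

Since $\de_i\ast\de_j=\de_{i+j}$, the linear polynomials $\sum\tau_i\de_i$ multiply
under $\ast$ like the polynomials $\sum\tau_ix^i$. In particular they commute.
Divisibility and $\gcd$ always refer to this product, whose unit is $\de_0$. For
linear $K$, let $\ker K$ be the space of signals $z$ with $Kz(t)=0$ for all
integers $t$. We need two familiar facts about recurrences.

\begin{pro}\label{linear}
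Let $K\ne0$ be linear of order $m$.

\noindent(1) If $Ky(t)=0$ for $t\ge m$, then some $z\in\ker K$ agrees with $y$ for
$t\ge0$.

\noindent(2) An element of $\ker K$ with $m$ consecutive zero values is zero.
\end{pro}
{\bf Proof:} For (1), solve $Kz(t)=0$ for $z(t-m)$ at $t=m-1,m-2,\ldots$ in turn.
For (2), solving for the least delayed term propagates the zeros forwards, and
solving for the most delayed term propagates them backwards. $\Box$

\section{The $\de\e$-polynomials}
A {\it $\de\e$-polynomial} $P$ may also contain symbols $\e_0,\e_1,\ldots$, and
$P[y,u](t)$ is its value at $\de_i=y(t-i)$, $\e_j=u(t-j)$. We say that $P$
{\it vanishes on} $[y,u]$ if this value is zero for every $t$. A polynomial without
constant term splits as $P=P_\de+P_\e+P_{\de\e}$, according to whether a monomial
contains only $\de$'s, only $\e$'s, or both. In questions of divisibility, a linear
$\e$-polynomial is identified with the $\de$-polynomial that has the same
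coefficients.

For nondecreasing multi-indices ${\bf i}=(i_1,\ldots,i_p)$ and
${\bf j}=(j_1,\ldots,j_q)$, put
$\de_{\bf i}\e_{\bf j}=\de_{i_1}\cdots\de_{i_p}\e_{j_1}\cdots\e_{j_q}$. This is a
{\it zero term} if each nonempty one of ${\bf i},{\bf j}$ begins with $0$. If $L$
and $M$ are linear $\de$- and $\e$-polynomials, then
$\de_{\bf i}\e_{\bf j}\ast[L,M]$ is by definition the polynomial whose value is
\begin{equation}\label{block}
\prod_{a=1}^{p}(Ly)(t-i_a)\;\prod_{b=1}^{q}(Mu)(t-j_b).
\end{equation}
We omit $L$ when ${\bf i}$ is empty, and $M$ when ${\bf j}$ is empty.

From now on the plant is written $F[y,u]=0$, where $F$ has no constant term, and
\[ F=A-B+F_{nl}. \]
Here $A$ is a linear $\de$-polynomial, $B$ is a linear $\e$-polynomial, and
$F_{nl}$ collects the terms of degree at least two.

\section{The Formal Linear Factors}
The hypotheses of the theorem refer to the FLF-Algorithm of \cite{source}, which we
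restate with fewer counters. Terms are compared first by ${\bf i}$ and then by
${\bf j}$. Multi-indices are compared first by length and then by their last
differing entry. The proof does not depend on this choice.

{\small\sf
\vskip 8pt\noindent\underline{\bf Subroutine REDUCE}, applied to a polynomial $P$.
\begin{quote}
{\bf R1:} Subtract from $P$ its linear part, if it has one.

{\bf R2:} While $P$ has terms which are not zero terms, take the greatest of them,
$c\,\de_{\bf i}\e_{\bf j}$. With new parameters $w_\nu,s_\nu$ form
\[ L=\de_{i_1}+\sum_{\nu<i_1}w_\nu\de_\nu,\qquad
   M=\e_{j_1}+\sum_{\nu<j_1}s_\nu\e_\nu, \]
and subtract
$c\,\de_0\de_{i_2-i_1}\cdots\de_{i_p-i_1}\,\e_0\e_{j_2-j_1}\cdots\e_{j_q-j_1}
\ast[L,M]$. If ${\bf i}$ or ${\bf j}$ is empty, omit the corresponding part.

{\bf R3:} If the result is not $0$, divide it by a maximal monomial
$\de_0^\kappa\e_0^\sigma$ which leaves a polynomial without constant term.
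\end{quote}
\noindent\underline{\bf The FLF-Algorithm}, started with $P=F$ and $h=0$.
\begin{quote}
{\bf STEP 1:} Split $P=P_\de+P_\e+P_{\de\e}$.

{\bf STEP 2:} Apply REDUCE to $P_\de$, and repeat until the result is $0$ or a
polynomial in $\de_0$ alone. Call this result $R_{\de,h}$.

{\bf STEP 3:} Treat $P_\e$ in the same way, obtaining $R_{\e,h}$.

{\bf STEP 4:} If $P_{\de\e}$ is $0$ or a polynomial in $\de_0,\e_0$ alone, call it
$R_{\de\e}$ and stop. Otherwise set $P={\rm REDUCE}(P_{\de\e})$, increase $h$ by
one, and return to Step 1.
\end{quote}}

The algorithm stops. Indeed, R2 replaces a monomial by finitely many monomials of
the same degree with a smaller sum of delays, so it ends. It leaves zero terms of
degree at least two, all divisible by $\de_0$ or all divisible by $\e_0$. Thus each
call of REDUCE returns $0$ or lowers the degree.

The polynomials $R_{\de,h},R_{\e,h},R_{\de\e}$ are the {\it remainders}. We call
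each polynomial subtracted in R1 or R2 a {\it block}. Steps 2, 3 and 4 produce,
respectively, $\de$-blocks, $\e$-blocks and mixed blocks:
\[ c\,\de_{\bf i}\ast L,\qquad c\,\e_{\bf j}\ast M,\qquad
   c\,\de_{\bf i}\e_{\bf j}\ast[L,M], \]
with nonempty multi-indices. A linear part counts as a block with $c=1$ and
multi-index $(0)$. The polynomials $L,M$ are the {\it formal linear factors} of the
block, and $c$ is their {\it companion coefficient}.

Let ${\cal L}$ and ${\cal M}$ list all the $L$'s and all the $M$'s. The sublists
$\overline{\cal L}$ and $\overline{\cal M}$ come from the $\de$-blocks and the
$\e$-blocks, and ${\cal L}_\de$ comes from Step 2 with $h=0$. A star on a list
means that the entries coming from the linear parts $A$ and $-B$ of $F$ are left
out.\footnote{Entries are distinguished by the block they come from, as they are by
their indices in \cite{source}. Every linear part removed in Step 2 is an entry of
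${\cal L}$, as in Theorem 4.2 and Example 4.1 there. The test ``$u=1$'' in
REM-STEP 2 of that paper is accordingly read as ``$u\ge1$''.}
A {\it rule} assigns real values to the parameters. The next lemma takes the place
of the expansion of $F$.

\begin{lemma}\label{vanish}
Fix a rule and a pair of signals $[y,u]$.

\noindent(1) If $R_{\de,0}$ and the blocks from Step 2 with $h=0$ vanish on
$[y,u]$, then so does $F_\de$.

\noindent(2) If all remainders and all blocks, except possibly the two linear parts
of $F$, vanish on $[y,u]$, then so does $F_{nl}$.
\end{lemma}
{\bf Proof:} Each operation of the algorithm is an identity of one of the forms
\[ P=P_\de+P_\e+P_{\de\e},\qquad P=\mbox{block}+P',\qquad
   P=\de_0^\kappa\e_0^\sigma\cdot P'. \]
The coefficients are polynomials in the parameters, so these identities hold under
every rule. In each of them, $P$ vanishes on $[y,u]$ if its successors and the
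block, if any, do. Now go backwards from the remainders. In (1) we reach $F_\de$.
In (2) we reach $F_\de-A$, $F_\e+B$ and $F_{\de\e}$, whose sum is $F_{nl}$. $\Box$

\section{The Model Matching Problem}
Let $S$ be a linear $\de$-polynomial. The closed loop under $u=Sy$ is given by the
$\de$-polynomial $F_f$ with $F_fy=F[y,Sy]$. Let $N$ be its order, or any larger
integer. The loop starts from $y(0),\ldots,y(N-1)$ and obeys
\begin{equation}\label{loop}
F_fy(t)=0,\qquad t\ge N.
\end{equation}
It is {\it well posed} if these initial values admit at most one continuation. This
is presupposed in speaking of its output; in \cite{source} it is the causality
requirement on the feedback. For the plant (\ref{plant}) it holds whenever $F$ does
not contain $\e_0$ or $S$ does not contain $\de_0$, because $y(t)$ then enters
(\ref{loop}) only through $a_0y(t)$.

The model is $A_dy^*(t)=0$ for $t\ge m$, where $A_d\ne0$ is linear of order $m$.
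Put $k=\max(N,m)$. The loop and the model have {\it identical initial conditions}
if $y(t)=y^*(t)$ for $0\le t<k$. We write ${\bf y}_0=(y^*(0),\ldots,y^*(k-1))$. For
a divisor $\tilde\Phi$ of $A_d$ of order $r$, the relation $\tilde\Phi{\bf y}_0=0$
means that
\begin{equation}\label{init}
\tilde\Phi y^*(t)=0\quad\mbox{at $m-r$ consecutive instants in the range }
r\le t<k.
\end{equation}
This certainly holds if ${\bf y}_0$ obeys the recurrence $\tilde\Phi$ throughout.

Under a given rule, we say that a nonzero linear polynomial $\Phi$ {\it divides a
list} if it divides every entry whose companion coefficient is not zero. The
MM-Algorithm of \cite{source} searches the rules for such divisors. Each member
$\Phi$ of one of its three output sets has the corresponding property below, and we
take these properties as the definition of the sets.
\begin{itemize}
\item[${\bf F}_1$:] Under some rule, $R_{\de,0}=0$ and $\Phi$ divides
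${\cal L}_\de$.
\item[${\bf F}_2$:] Under some rule, all remainders are $0$ and $\Phi$ divides
${\cal L}\cup\overline{\cal M}$ or $\overline{\cal L}\cup{\cal M}$.
\item[${\bf F}_3$:] Under some rule, all remainders are $0$ and $\Phi$ divides
${\cal L}^*\cup\overline{\cal M}^*$ or $\overline{\cal L}^*\cup{\cal M}^*$.
\end{itemize}

\begin{theo}[Kotsios]\label{main}
Let $y^*$ be an output of the model, and let $i\in\{1,2,3\}$. Assume one of the
following.

a) $A_d\in{\bf F}_i$. In this case put $\Phi=\tilde\Phi=A_d$.

b) $\Phi\in{\bf F}_i$, $\tilde\Phi=\gcd(A_d,\Phi)$, and $\tilde\Phi{\bf y}_0=0$ in
the sense of (\ref{init}).

\noindent Let $Q$ be any linear $\de$-polynomial, and set
\[ S=\begin{cases}
Q\ast\tilde\Phi, & i=1,\\
Q, & i=2,\\
Z_0+Q\ast\tilde\Phi, & i=3,
\end{cases} \]
where, for $i=3$, $R_0$ and $Z_0$ are linear polynomials with
$R_0\ast\tilde\Phi+Z_0\ast B=A$. Then $y^*$ satisfies the closed-loop equation
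(\ref{loop}). Hence, if the loop is well posed, its output under identical initial
conditions is $y(t)=y^*(t)$ for all $t\ge0$.
\end{theo}
{\bf Proof:} Part a) is the case $\Phi=A_d$ of part b), since (\ref{init}) is empty
when $r=m$. So we prove b).

Extend the values $y^*(t)$, $t\ge0$, to $z\in\ker A_d$, and write
$A_d=T\ast\tilde\Phi$. The signal $\tilde\Phi z$ lies in $\ker T$, the order of $T$
is $m-r$, and (\ref{init}) supplies $m-r$ consecutive zeros. By Proposition
\ref{linear}, $\tilde\Phi z=0$. Put $v=Sz$. Since $\tilde\Phi$ divides $\Phi$ and
linear polynomials commute,
\[ \Phi z=\Phi v=0. \]
Fix a rule which places $\Phi$ in ${\bf F}_i$. By (\ref{block}), {\it a block
vanishes on $[z,v]$ if its coefficient is zero or if $\Phi$ divides one of its
factors.} We claim that $F[z,v]=0$.

\vskip 4pt\noindent{\bf Case I} ($i=1$). Here $v=Q(\tilde\Phi z)=0$, so
$F[z,v]=F_\de z$. This is zero by Lemma \ref{vanish}(1).

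\vskip 4pt\noindent{\bf Cases II and III} ($i=2,3$). Each of the lists
${\cal L}^*\cup\overline{\cal M}^*$ and $\overline{\cal L}^*\cup{\cal M}^*$
contains a factor of every block other than the two linear parts of $F$, and $\Phi$
divides one of these lists. By Lemma \ref{vanish}(2),
\[ F[z,v]=Az-Bv=(A-B\ast S)z. \]
If $i=2$, this is zero because $\Phi$ also divides $A$ and $B$. If $i=3$, it is
zero because $A-B\ast S=(R_0-B\ast Q)\ast\tilde\Phi$.

\vskip 4pt
Thus $F_fz=0$. For $t\ge N$, the value $F_fz(t)$ involves $z$ only at nonnegative
times, where $z=y^*$. So $y^*$ satisfies (\ref{loop}), and a well-posed loop has no
other solution with the same initial values. $\Box$

\begin{rem}\rm
The proof uses only that $F_\de$ vanishes on $\ker\Phi$ in Case I, or that $F_{nl}$
vanishes on $\ker\Phi\times\ker\Phi$ in Cases II and III, with $\Phi$ dividing $A$
and $B$ in Case II. The theorem therefore holds under these conditions, which do
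not mention the algorithm and cover more plants. For instance, if
\[ F=\de_0-\de_2+\de_1\cdot(\de_1-\de_3)-\e_1,\qquad \Phi=\de_0-\de_2, \]
then $F_\de$ vanishes on $\ker\Phi$. But the term $-\de_1\de_3$ yields a
$\de$-block with coefficient $-1$ and a factor of order one, so $\Phi$ lies in no
${\bf F}_i$.
\end{rem}

\begin{exa}\rm
The aircraft model of \cite[Example 5.2]{source} can be written as
\[ -y(t)+3y(t-1)+y(t-2)\bigl(y(t-2)-2y(t-1)\bigr)+u(t-2)=0. \]
Take $\Phi=-2\de_0+\de_1$, whose kernel is spanned by $z(t)=2^{-t}$. The nonlinear
term vanishes on this kernel. If $S=\sum\tau_i\de_i$, then $Sz=\mu z$ with
$\mu=\sum\tau_i2^i$, and the left-hand side at $[z,Sz]$ is $(5+4\mu)z$. So these
trajectories solve the closed loop exactly when $\mu=-5/4$, that is, when
$S=-\frac54\de_0+Q\ast\Phi$. This is the family found in \cite{source}.
\end{exa}

\begin{exa}\label{sharp}\rm
Let $F=\de_0-\de_1-\e_1-\de_1\e_1$. Since $F_\de=A=\de_0-\de_1$, we have
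$A\in{\bf F}_1$. For $n\ge3$, the law $S=\de_{n-2}\ast A$ gives the well-posed loop
\[ y(t)=y(t-1)+\bigl(1+y(t-1)\bigr)\bigl(y(t-n+1)-y(t-n)\bigr) \]
of order $N=n$. It justifies three statements made in the Introduction.

(1) {\it The loop is not a cascade $\hat F\ast A$.} Adding $1$ to $y$ leaves $Ay$
unchanged, but it changes $F_fy(t)$ by $y(t-n)-y(t-n+1)$.

(2) {\it The initial conditions must be those of the loop.} Take $n=3$, $A_d=A$ and
$y^*=1$. Prescribe only the initial value $y(0)=1$ of the plant, and let $y(t)=0$
for $t<0$. Then $y(1)=1$ and $y(2)=3\ne y^*(2)$.

(3) {\it The number $m-r$ in (\ref{init}) cannot be lowered.} Take
$A_d=\de_0-\de_n$. This lies in no ${\bf F}_i$, because $A$ has order one and the
first mixed block has coefficient $-1$ and two factors of order one. Part b)
applies with $\tilde\Phi=A$ and $m-r=n-1$. The data ${\bf y}_0=(1,0,\ldots,0)$
satisfy $\tilde\Phi y^*(t)=0$ at the $n-2$ instants $t=2,\ldots,n-1$, the last
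initial instant included. Nevertheless $y(n)=-1$, while $y^*(n)=1$.
\end{exa}

\section{Concluding Remark}
The formal linear factors serve to find a shift-invariant linear space of signals
on which the relevant nonlinear terms of the plant vanish. Once such a space is
known, verifying the feedback laws is a linear computation. Like the original
theorem, this concerns trajectories which start in that space, and it makes no
assertion about stability.

\end{document}
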